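# Selective Addition of Directed Cut Inequalities: Local Formulations of Nearly Linear Size for Arborescences and Spanning Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear programs that contain all rooted cut inequalities of a directed graph with $m$ arcs. At a point that satisfies these inequalities, exponentially many of them can be nearly active. We prove that all those with residual below a threshold of order $1/(\log m\log\log m)$ are enforced by valid flow systems of total size $\mathcal O(m\log m)$. Hence the arborescence polyhedron and the spanning tree polytope are approximated around each of their points, up to a dilation by $\mathcal O(\log m\log\log m)$, by extended formulations of that size. The proof rests on a Helly theorem for near-minimum directed cuts.

Adding these systems selectively solves a feasible program of this kind with $N\ge m$ variables, whose data and variables are bounded by $M$, to accuracy $\epsilon$ in an expected number of $\mathcal O(N^{2.38}\log^2(M/\epsilon))$ arithmetic operations. Cutting-plane methods are cubic in $N$. As an application, a randomized algorithm finds a minimum-cost feedback arc set of a simple planar digraph with $n$ vertices and integer costs in $[0,C]$ in an expected number of $\mathcal O(n^{2.38}\log^2(nC))$ operations.

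**Key Words:** Linear programming, selective addition of inequalities, near-minimum directed cuts, extended formulations, spanning tree polytope.

## 1 Introduction

This paper concerns linear programming (LP) problems whose inequalities are the rooted cuts of a directed graph:

$$\begin{aligned}
\min\ \ & c^Tx && &&\text{(1a)}\\
\text{s.t. }\ & Ax=b && &&\text{(1b)}\\
& x(\delta(S))\ge 1 &&\text{for all nonempty } S\subseteq V &&\text{(1c)}\\
& x\ge 0. && &&\text{(1d)}
\end{aligned}$$

The graph $G$ has a root $r$, a set $V$ of $n$ further vertices, and a set $E$ of $m\ge4$ arcs, none of which is a loop or enters $r$. The first $m$ of the $N$ variables belong to the arcs. We write $\delta(S)$ for the set of arcs that enter $S$, and $x(\delta(S))$ for the sum of their variables. The nonnegative vectors in $\mathbb R^E$ that satisfy (1c) form the *arborescence polyhedron* $P$. Problem (1) includes optimization over the spanning tree polytope under arbitrary linear side constraints. Because several graphs can be glued together at their roots, it also includes the cut relaxations of strong connectivity problems.

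The classical way to write (1) in standard form replaces (1c) by one unit flow from $r$ to each vertex. This gives the formulations of size $\mathcal O(nm)$ by Wong [27] and Martin [20]. Smaller ones are known for special graph classes [1], but in general an interior-point method (IPM) then faces a problem $n$ times as large as the graph.

Cutting-plane methods [21] avoid this growth by calling a separation routine. The fastest one we know of, by Jiang et al. [16], takes on the order of $N^3$ operations per bit of accuracy. With few equations it can be applied to the Lagrangian dual instead, and the cubic term then refers to the number of equations.

A third approach keeps an iterate that satisfies all inequalities and adds only those whose residuals are small. It goes back to build-up methods such as that of den Hertog et al. [15]. Engau and Anjos [10, 11] analyze a primal-dual version, with large classes of combinatorial cutting planes as the intended application. Their iteration bound depends on the number of added inequalities, which their analysis does not control. This leaves the question of how much must actually be added for such a class. We answer it for (1c): if inequalities are added in suitable bundles, then a system of size $\mathcal O(m\log m)$ suffices at every iterate, and it permits a step of inverse polylogarithmic length.

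This is a statement about near-minimum cuts. In undirected graphs there are only polynomially many of them. They are described by Karger's tree packings [17] and by the polygon representation of Benczúr and Goemans [4], and tree packings have led to fast LP algorithms of low accuracy [7, 18]. Directed graphs can have exponentially many. For directed cuts of exactly minimum weight, Gabow [14] obtained a compact representation by recursively choosing centroids. This is the closest predecessor of our construction. It uses the closure of these cuts under unions and intersections of intersecting sets, which near-minimum cuts lack. Cen et al. [6] use the centroids of a single arborescence to search the cuts that it enters once. On the polyhedral side, formulations of the cone at a vertex of a polyhedron are studied in [25, 26]. We are not aware of an earlier system of nearly linear size that captures all near-minimum directed cuts at once, or of a subcubic high-accuracy algorithm for (1).

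The rest of this introduction states the results and gives an example. Section 2 proves the structural lemmas and collects the facts we need about flows and explicit LPs. Section 3 presents the algorithm, its analysis, and an application to directed cut covers. Section 4 lists open questions.

### 1.1 Outline of Algorithm and Main Results

For solving problem (1) we make two assumptions.

**Assumption 1** *Problem (1) is feasible and $A$ has full row rank.*

In particular, every vertex can be reached from $r$.

**Assumption 2** *A number $M\ge2$ is known that bounds the absolute values of all entries of $(A,b,c)$, and also $\|x\|_1$ for all $x\ge0$ with $Ax=b$.*

If a norm bound is known only for some optimal solution, it can be imposed with one more equation and one slack variable. We denote the optimal value by $c^*$.

A *bundle* is a pair $(t,R)$ with $t\in R\subseteq V$. It *covers* the sets $S$ with $t\in S\subseteq R$. The inequalities of all these sets are enforced by a single flow on the arcs with head in $R$. Each round of the algorithm has three steps:

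1. Select bundles that cover every inequality with a small residual at the current iterate.
2. Solve the explicit LP in which (1c) is replaced by the flows of these bundles.
3. Move a fixed fraction of the way toward its solution.

All iterates satisfy (1c), while the errors in the objective and in (1b) decrease geometrically. Mixing a feasible point with the solution of a relaxation is familiar from the in-out method of Ben-Ameur and Neto [3]. The difficulty lies in the first step, where the bundles must have small total size. Its solution has the following geometric form.

**Theorem 1** *Let $P$ be the arborescence polyhedron of a digraph with $m$ arcs, or the spanning tree polytope of a connected graph with $m$ edges. For every $x\in P$ there is a polyhedron $Q$, the linear image of a system with $\mathcal O(m\log m)$ variables, constraints and nonzero coefficients, such that*

$$x+\alpha\,(Q-x)\ \subseteq\ P\ \subseteq\ Q,\qquad \alpha=\Omega\!\left(\frac1{\log m\,\log\log m}\right). \tag{2}$$

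The polyhedron $Q$ depends only on the graph and on $x$, so it can be combined with any objective and any side constraints.

**Theorem 2** *Let Assumptions 1 and 2 hold and $0<\epsilon<1$. Algorithm 2 below returns a point $x$ that satisfies (1c) and (1d) exactly, with $\|Ax-b\|_1\le\epsilon$ and $c^Tx\le c^*+\epsilon$. It performs $\mathcal O(\log m\log\log m\,\log(NM/\epsilon))$ rounds. Each round computes an expected number of $\mathcal O(m\log^2m)$ maximum flows. It then approximately solves one LP, obtained from (1) by replacing (1c) with $\mathcal O(m\log m)$ variables, equations and nonzero coefficients.*

(a) *With the predictor-corrector IPM of [22], the total number of its iterations is $\sqrt N\,(\log N)^{\mathcal O(1)}\log^2(M/\epsilon)$.*

(b) *With the IPM of [8], the expected total number of arithmetic operations is $\mathcal O(N^{2.38}\log^2(M/\epsilon))$.*

Thus the exponents of $N$ are those that the two IPMs have when (1c) is absent. Operations are counted in exact arithmetic. Part (b) improves on the cubic bound whenever $\log(M/\epsilon)\le N^{0.6}$. The Lagrangian approach can still be faster if there are far fewer equations than variables, as for degree constraints in a dense graph.

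### 1.2 An Example

Let $G$ contain all possible arcs and fix a vertex $h\in V$. Let $x$ be $1$ on $(r,h)$ and on all arcs leaving $h$, and $0$ elsewhere. All $2^{n-1}$ sets that contain $h$ are active at $x$. Each of them defines a facet of $P$, because the vector that is $0$ on $\delta(S)$ and $1$ elsewhere violates only the inequality of $S$. A polyhedron $Q$ with property (2) has the same tangent cone at $x$ as $P$, and therefore at least $2^{n-1}$ facets. So it is not enough to add inequalities one by one.

With bundles the example is easy. The bundle $(h,V)$ covers all sets that contain $h$. Every other set has $x(\delta(S))=|S|$, so only the singletons are close to active, and they are covered by the bundles $(v,\{v\})$. These flows use every arc at most twice.

Now let $V$ consist of $h$, a second vertex $h'$, and $k\ge2$ leaves. Put weight $1$ on $(r,h)$ and $(r,h')$. For each leaf $v$, put weight $1-1/k$ on $(h,v)$ and $1/k$ on $(h',v)$. For a set $Z$ of leaves, the inequality of $\{h\}\cup Z$ has residual $|Z|/k$. For a small threshold $\beta\ge 1/k$, the sets with residual at most $\beta$ are therefore not closed under intersecting unions.

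The undirected technique of sampling a few trees from a packing also fails. The point is the average of the $k$ arborescences $T_v$ in which only the leaf $v$ hangs from $h'$. For any choice of at most $\beta k$ of these trees, let $Z$ be the set of their special leaves. Then $\{h\}\cup Z$ has residual at most $\beta$ and is connected in none of them.

Nevertheless, the same bundles as before still work: once $h$ is removed, no set of small residual contains two vertices. We will show that a vertex with a weaker form of this separating property exists at every point of $P$.

## 2 Preliminaries and New Results

Throughout this section we fix $x\in P$. The *residual* of a nonempty set $S\subseteq V$ is

$$g_x(S):=x(\delta(S))-1\ \ge 0.$$

The *volume* $\operatorname{vol}(S)$ is the sum, over $v\in S$, of the number of arcs that enter or leave $v$. Thus $|S|\le\operatorname{vol}(S)\le 2m$. We use the parameters

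$$L:=\lceil\log_2(2m)\rceil,\quad p:=1+\frac1L,\quad J:=L\lceil\log_2(20L)\rceil,\quad \beta:=\frac1{40J},\quad \alpha:=\frac\beta4. \tag{3}$$

Since $p^L\ge2$ and $(2m)^{1/L}\le2$, they satisfy

$$p^J\ge 20L\qquad\text{and}\qquad \operatorname{vol}(S)\le \operatorname{vol}(S)^p\le2\operatorname{vol}(S). \tag{4}$$

**Lemma 2.1** *Let $S,S'\subseteq V$ be nonempty.*

(a) *If $S\cap S'\neq\emptyset$, then $g_x(S\cup S')\le g_x(S)+g_x(S')$.*

(b) *If $g_x(S)<1$, then $S$ induces a connected subgraph of $G$ when directions are ignored.*

**Proof.** The function $S\mapsto x(\delta(S))$ is submodular, and $g_x(S\cap S')\ge0$. This gives (a). If $S$ splits into two nonempty parts with no arc between them, then each part contributes at least $1$ to $x(\delta(S))$. This gives (b). □

An *arborescence* is a spanning tree of $G$ directed away from $r$, and we identify it with its incidence vector.

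**Lemma 2.2 (Edmonds [9], Fulkerson [12])** *For every $x\in P$ there is a convex combination $z$ of arborescences with $z\le x$.*

We view $z$ as the mean of a random arborescence $T$. Note that $z\in P$, $g_z\le g_x$, and $g_z(\{v\})=0$ for every $v\in V$. The number of arcs of $T$ that enter $S$ equals the number of components of the induced forest $T[S]$. Hence

$$\Pr\big[\,T[S]\text{ is disconnected}\,\big]\le g_z(S). \tag{5}$$

For $U\subseteq V$ and distinct $u,v\in U$, define

$$d_U(u,v):=\min\{g_x(S): \{u,v\}\subseteq S\subseteq U\},\qquad d_U(v,v):=0 .$$

By Lemma 2.1(a), $d_U$ satisfies the triangle inequality. Distances can only grow when $U$ shrinks. One distance is computed by one maximum flow with capacities $x$, from the vertices outside $U$ to $\{u,v\}$.

### 2.1 The Structure of Nearly Active Inequalities

#### 2.1.1 The Helly Property: Finding a Common Vertex

Pairwise intersecting subtrees of a tree have a common vertex. The next lemma shows that the same is true for sets of small residual. Its threshold does not depend on the number of sets, although residuals can add up under repeated intersection. For three undirected cuts, related inequalities are used in [4].

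**Lemma 2.3** *Let $z\in P$. Any family of pairwise intersecting nonempty sets $S\subseteq V$ with $g_z(S)<1/3$ has a common vertex.*

**Proof.** Otherwise, let $S_1,\dots,S_q$ be a minimal subfamily with empty intersection. Then $q\ge3$. For every vertex $v$, including $r$, the set $I(v):=\{i: v\notin S_i\}$ is nonempty, and $|I(r)|=q$. Define

$$W_i:=\{v: I(v)=\{i\}\}\quad(1\le i\le q),\qquad U_l:=\{v:|I(v)|\le l\}\quad(2\le l\le q-1).$$

None of these $2q-2$ sets contains $r$. Each $W_i$ is nonempty by minimality, and hence so is each $U_l$.

An arc $(u,v)$ enters exactly $|I(u)\setminus I(v)|$ of the sets $S_i$. We claim that it enters at most as many of the new sets. It enters $U_l$ if and only if $|I(v)|\le l<|I(u)|$, and there are three cases.

- If $|I(v)|\ge2$, it enters no $W_i$ and $\max\{0,|I(u)|-|I(v)|\}$ of the sets $U_l$.
- If $I(v)=I(u)=\{i\}$, it enters none of the new sets.
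- If $I(v)=\{i\}\ne I(u)$, it enters $W_i$ and $\max\{0,|I(u)|-2\}$ of the sets $U_l$. The total is $\max\{1,|I(u)|-1\}$, which is at most $|I(u)\setminus\{i\}|$ because $I(u)$ is nonempty and differs from $\{i\}$.

This proves the claim. Weighting the arcs by $z$ and using $z\in P$ gives

$$\sum_{i=1}^q z(\delta(S_i))\ \ge\ \sum_{i=1}^q z(\delta(W_i))+\sum_{l=2}^{q-1}z(\delta(U_l))\ \ge\ 2q-2 .$$

Therefore $\sum_i g_z(S_i)\ge q-2\ge q/3$, a contradiction. □

The constant $1/3$ is best possible. If $n=3$ and all nine arcs have weight $1/3$, then the three pairs of vertices have residual $1/3$ and no common vertex.

#### 2.1.2 The Centroid: Separating a Constant Fraction of All Pairs

Let $t\in R\subseteq V$. Call a pair $(u,v)$ *$t$-close* if $u,v\in R\setminus\{t\}$ and $d_{R\setminus\{t\}}(u,v)\le1/20$. A *random vertex* of $R$ is one drawn with probability proportional to its volume. Let $\pi_R(t)$ be the probability that two independent random vertices of $R$ form a $t$-close pair.

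Every tree in the decomposition of Lemma 2.2 has a centroid, but these centroids may all be different. The Helly property replaces them by a single vertex.

**Lemma 2.4** *Every nonempty set $R\subseteq V$ contains a vertex $t$ with $\pi_R(t)\le4/5$.*

**Proof.** Let $z$ and $T$ be as in (5). For each outcome of $T$, choose $\gamma(T)\in R$ so that every component of $T[R\setminus\{\gamma(T)\}]$ has volume at most $\operatorname{vol}(R)/2$. A weighted centroid of any tree on $R$ that contains the forest $T[R]$ has this property.

Suppose that $\pi_R(t)>4/5$ for all $t\in R$. We claim that for each $t\in R$ there is a set $S_t$ with

$$S_t\subseteq R\setminus\{t\},\qquad g_z(S_t)\le \frac1{10},\qquad \Pr[\gamma(T)\in S_t]>\frac12. \tag{6}$$

Draw random vertices $u_0,u_1,u_2$ of $R$, independently of each other and of $T$. Let $\mathcal E$ be the event that both $(u_0,u_1)$ and $(u_0,u_2)$ are $t$-close. Conditioning on $u_0$ and applying the Cauchy–Schwarz inequality gives $\Pr[\mathcal E]\ge\pi_R(t)^2>16/25$.

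Every $t$-close pair lies in a subset of $R\setminus\{t\}$ on which $g_z$ is at most $1/20$. For distinct vertices this follows from $g_z\le g_x$, and for equal vertices we take the singleton. On $\mathcal E$, Lemma 2.1(a) applied to $z$ therefore gives a set $S\subseteq R\setminus\{t\}$ that contains $u_0,u_1,u_2$ and has $g_z(S)\le1/10$. We choose $S$ as a function of the three vertices only.

If $\mathcal E$ occurs and $\gamma(T)\notin S$, then either $T[S]$ is disconnected or the three vertices lie in one component of $T[R\setminus\{\gamma(T)\}]$. Given $\mathcal E$, the first event has probability at most $1/10$ by (5). For any fixed $T$, the unconditional probability of the second event is the sum of the cubes of the relative volumes of the components, which is at most $1/4$. Thus

$$\Pr[\gamma(T)\notin S\mid\mathcal E]\ \le\ \frac1{10}+\frac14\cdot\frac{25}{16}\ <\ \frac12 .$$

Since $T$ is independent of the three vertices, some outcome of $S$ satisfies (6).

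By the last condition in (6), any two of the sets $S_t$ intersect. By Lemma 2.3 they have a common vertex $t^*\in R$. But $t^*\notin S_{t^*}$, a contradiction. □

#### 2.1.3 The Splitting Step: Controlling the Overlap

After a centroid is removed, the sets of small residual may still overlap in long chains. We therefore cover the remaining vertices by slightly overlapping balls, as in the sparse covers of Awerbuch and Peleg [2]. The stopping rule adapts an idea of Seymour [24].

**Algorithm 1 (`Split`$(x,R,t)$)**

**Step 1 (Initialization):** *Set $U=R\setminus\{t\}$.*

**Step 2 (Termination):** *If $U=\emptyset$, return the recorded sets. Otherwise choose $v\in U$ and write $B_j=\{u\in U: d_U(v,u)\le j\beta\}$.*

**Step 3 (Growth):** *For $j=0,1,2,\dots$ do the following. If $\operatorname{vol}(B_{j+1})>0.95\operatorname{vol}(R)$, stop and report failure. Otherwise go to Step 4 if*

$$\left(\frac{\operatorname{vol}(B_{j+1})}{\operatorname{vol}(R)}\right)^{p}\le\frac{\operatorname{vol}(B_j)}{\operatorname{vol}(R)}. \tag{7}$$

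**Step 4 (Removal):** *Record $B_{j+1}$, remove $B_j$ from $U$, and go to Step 2.*

**Lemma 2.5** *Algorithm 1 terminates after at most $3\operatorname{vol}(R)$ maximum flow computations, and it does not fail if $\pi_R(t)\le9/10$. When it does not fail, the recorded sets $R_1,\dots,R_k\subseteq R\setminus\{t\}$ have the following properties.*

(a) *Every nonempty $S\subseteq R\setminus\{t\}$ with $g_x(S)\le\beta$ is contained in some $R_i$.*

(b) *$\operatorname{vol}(R_i)\le0.95\operatorname{vol}(R)$ for all $i$, and $\sum_i\operatorname{vol}(R_i)^p\le\operatorname{vol}(R)^p$.*

**Proof.** We first show that Step 3 ends with $j<J$. Put $a_j=\ln(\operatorname{vol}(R)/\operatorname{vol}(B_j))$. Since $v\in B_0$, we have $a_0\le\ln(2m)\le L$. If the loop passes $j=0,\dots,J-1$ without stopping, then $a_j>p\,a_{j+1}$ for all these $j$, and $a_J\ge\ln(1/0.95)>1/20$. By (4) this gives $a_0>L$, a contradiction. Each execution of Step 4 removes $v$ from $U$, so the algorithm terminates.

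Any two vertices of a ball $B_j$ with $j\le J$ have $d_U$-distance at most $2J\beta=1/20$. As $U\subseteq R\setminus\{t\}$, they are $t$-close. Hence $(\operatorname{vol}(B_j)/\operatorname{vol}(R))^2\le\pi_R(t)$. Since $9/10<0.95^2$, there is no failure if $\pi_R(t)\le 9/10$.

For (a), consider the first removed ball $B_j$ that meets $S$. At that moment $S\subseteq U$, so any two vertices of $S$ have $d_U$-distance at most $\beta$. The triangle inequality gives $S\subseteq B_{j+1}$.

The first bound in (b) is checked in Step 3. The second follows by summing (7), because the removed balls are disjoint subsets of $R$.

It remains to count the flows. Let $j\le J$ and $u\in B_j\setminus\{v\}$. Then $u$ and $v$ lie in a set $S\subseteq U$ with $g_x(S)\le j\beta<1$. This set is contained in $B_j$, and it is connected by Lemma 2.1(b). So $B_j$ is connected. It can therefore be found by a graph search from $v$ that evaluates $d_U(v,\cdot)$ only at neighbors of vertices of $B_j$. If computed distances are stored, one execution of Step 3 needs at most as many flows as the volume of its last ball. By (7) and (4), the recorded balls have total volume at most $2\operatorname{vol}(R)$, even in a run that fails later. A failing ball adds at most $\operatorname{vol}(R)$. □

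### 2.2 Flow Systems and Explicit Linear Programs

For a bundle $(t,R)$, let $E_R$ be the set of arcs with head in $R$. The *flow system* of the bundle links a vector $y\ge0$ to new variables $f,s\ge0$, indexed by $E_R$, through the equations

$$\begin{aligned}
f_e+s_e&=y_e &&(e\in E_R) &&\text{(8a)}\\
\sum_{e\in E_R\text{ enters }v}f_e-\sum_{e\in E_R\text{ leaves }v}f_e&=\begin{cases}1&\text{if }v=t\\0&\text{if }v\ne t\end{cases} &&(v\in R). &&\text{(8b)}
\end{aligned}$$

It has $\mathcal O(\operatorname{vol}(R))$ variables, equations and nonzero coefficients.

**Lemma 2.6** *The equations (8) are linearly independent in $(f,s)$, and they have a nonnegative solution for every $y\in P$. If $y,f,s\ge0$ violate them by at most $\zeta\ge0$ in total, then $y(\delta(S))\ge1-\zeta$ for every set $S$ covered by $(t,R)$.*

**Proof.** Merge all vertices outside $R$ into one source. Then (8b) consists of all rows but one of the incidence matrix of a connected graph, and each equation in (8a) has its own variable $s_e$. This proves independence. Solvability for $y\in P$ is the max-flow min-cut theorem.

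For the last claim, sum (8b) over $v\in S$ and (8a) over $e\in\delta(S)$. Together with $f,s\geq 0$, this gives $y(\delta(S))\ge1-\zeta$. □

Next, consider a feasible problem $\min\{\hat c^Tw:\hat Aw=\hat b,\ w\ge0\}$ with $\nu$ variables, full row rank, and optimal value $\hat c^*$. Let $H\ge2$ bound the absolute values of its data and the $\ell_1$-norms of its feasible points. For $0<\zeta<1$, a *$\zeta$-solution* is a vector $w\ge0$ with $\|\hat Aw-\hat b\|_1\le\zeta$ and $\hat c^Tw\le\hat c^*+\zeta$.

**Lemma 2.7 (Mizuno et al. [22], Cohen et al. [8])** *A $\zeta$-solution can be computed*

(a) *in $\mathcal O(\sqrt\nu\log(\nu H/\zeta))$ predictor-corrector iterations, or*

(b) *in an expected number of $\mathcal O(\nu^{2.375}\log(\nu H/\zeta))$ arithmetic operations.*

**Proof.** For $0<\kappa\le1$, the algorithm of [8] returns $w\ge0$ with

$$\hat c^Tw\le\hat c^*+\kappa H\|\hat c\|_\infty,\qquad \|\hat Aw-\hat b\|_1\le\kappa\Big(H\sum_{i,j}|\hat A_{ij}|+\|\hat b\|_1\Big).$$

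Its expected time is $\nu^{\bar\omega+o(1)}\log(\nu/\kappa)$, where $\bar\omega<2.373$ by the bounds on matrix multiplication quoted there. Taking $\kappa=\zeta/(2\nu^2H^2)$ gives (b).

For (a), the method of [22] reduces the duality gap by a constant factor in $\mathcal O(\sqrt\nu)$ iterations. It needs a strictly feasible starting point whose vector of complementarity products is within distance $\mu/4$ of $\mu\mathbf 1$, where $\mu$ is their mean. To supply one we use the embedding of [8]:

$$\min\ \kappa\hat c^Tw+\theta\quad\text{s.t.}\quad \hat Aw+\theta(\hat b/H-\hat A\mathbf 1)=\hat b/H,\quad \mathbf 1^Tw+\tau=\nu+1,\quad (w,\tau,\theta)\ge0 .$$

For $\kappa\le1/(10\nu H)$, the all-ones vector and the dual slack $(\mathbf 1+\kappa\hat c,1,1)$ form such a starting point. The optimal value is at most $\kappa\hat c^*/H$. So at duality gap $\kappa^2$ we have $\hat c^T(Hw)\le\hat c^*+\kappa H$ and $\theta\le\kappa(\nu+3)H$. Moreover, $\|\hat A(Hw)-\hat b\|_1\le2\nu^2H^2\theta$. Hence $Hw$ is a $\zeta$-solution for $\kappa=\zeta/(10\nu^3H^3)$. □

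## 3 New Algorithm

The method has two parts. Algorithm 2 performs the rounds, and it calls the recursive Algorithm 3 to select bundles. The iterate is rounded before the selection, so that all maximum flow problems have small integer capacities after scaling.

**Algorithm 2 (Selective Addition of Bundles)** *Let problem (1) and $0<\epsilon<1$ be given.*

**Step 1 (Initialization):** *Set $\Gamma=2N^2M^2$, $\zeta=\epsilon/(2\Gamma)$, $K=2m/\beta$, $x^0=\mathbf 1$, and $k=0$.*

**Step 2 (Termination):** *If $k\ge\alpha^{-1}\ln(2\Gamma/\epsilon)$, return $x^k$.*

**Step 3 (Selection):** *Set $\tilde x_e=\min\{1,\lceil Kx^k_e\rceil/K\}$ for $e\in E$, and let $\mathcal C=$ `Select`$(\tilde x,V)$.*

**Step 4 (Relaxation):** *Compute a $\zeta$-solution of the problem*

$$\min\ c^Ty\quad\text{s.t.}\quad Ay=b,\quad y\ge0,\quad\text{one flow system (8) for each }(t,R)\in\mathcal C. \tag{9}$$

**Step 5 (Reiteration):** *Set $x^{k+1}=(1-\alpha)x^k+\alpha(y+\zeta\mathbf 1)$, increase $k$ by $1$, and go to Step 2.*

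**Algorithm 3 (`Select`$(x,R)$)** *Let $x\in P$ and a nonempty set $R\subseteq V$ be given.*

**Step 1 (Centroid):** *For each $t\in R$, estimate $\pi_R(t)$ from $\lceil200\ln(4n)\rceil$ independent pairs of random vertices. Choose a vertex $t$ with the smallest estimate.*

**Step 2 (Splitting):** *Call `Split`$(x,R,t)$. If it fails, go to Step 1. Otherwise let $R_1,\dots,R_k$ be its output.*

**Step 3 (Recursion):** *Return the bundle $(t,R)$ together with the bundles returned by `Select`$(x,R_i)$ for $i=1,\dots,k$.*

### 3.1 Main Results

Theorems 1 and 2 both follow from the next result. Its guarantees on the output hold for every outcome of the random choices.

**Theorem 3** *For every $x\in P$, the call `Select`$(x,V)$ terminates with probability one and returns a family $\mathcal C$ of bundles such that*

(a) *every nonempty $S\subseteq V$ with $x(\delta(S))\le1+\beta$ is covered by a bundle in $\mathcal C$;*

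(b) *$\sum_{(t,R)\in\mathcal C}\operatorname{vol}(R)\le60\,mL$.*

*The expected number of maximum flow computations is $\mathcal O(mL^2)$.*

#### 3.1.1 Proof of Theorem 3

Consider one call on a set $R$. By Hoeffding's inequality, each estimate in Step 1 has an error above $1/20$ with probability at most $1/(2n)$. With probability at least $1/2$ no estimate has such an error. In that case Lemma 2.4 shows that the chosen vertex satisfies $\pi_R(t)\le4/5+1/10=9/10$, and by Lemma 2.5 the splitting step succeeds. The expected number of attempts is thus at most two. Each attempt uses $\mathcal O(|R|L+\operatorname{vol}(R))=\mathcal O(\operatorname{vol}(R)L)$ maximum flows. Recursive calls are made on proper subsets of $R$, so the recursion is finite.

For (a), we show by induction on $|R|$ that the call on $R$ covers every nonempty $S\subseteq R$ with $g_x(S)\le\beta$. If $t\in S$, then $(t,R)$ covers $S$. Otherwise $S\subseteq R_i$ for some $i$ by Lemma 2.5(a), and the induction hypothesis applies.

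For (b), Lemma 2.5(b) shows that a set at recursion depth $h$ has volume between $1$ and $0.95^h\cdot2m$. Hence $h\le20\ln(2m)\le14L$, and there are at most $15L$ levels. By the same lemma, the sum of $\operatorname{vol}(R)^p$ over one level does not increase with the depth. By (4), each level therefore satisfies

$$\sum_R\operatorname{vol}(R)\ \le\ \sum_R\operatorname{vol}(R)^p\ \le\ \operatorname{vol}(V)^p\ \le\ 4m .$$

This proves (b). Given the history before it, each call uses $\mathcal O(\operatorname{vol}(R)L)$ flows in expectation. Since (b) holds for every outcome, the expected total is $\mathcal O(mL^2)$. □

#### 3.1.2 Proofs of Theorems 1 and 2

Both proofs use the same step.

**Lemma 3.1** *Let $x\in P$, and let $\mathcal C$ cover every nonempty set $S$ with $g_x(S)\le2\alpha$. If $y\ge0$ satisfies $y(\delta(S))\ge1$ for all sets covered by $\mathcal C$, then $(1-\alpha)x+\alpha y\in P$.*

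**Proof.** The inequality of a covered set holds at both $x$ and $y$. For any other set, $y\ge0$ shows that the left-hand side at the new point is at least $(1-\alpha)(1+2\alpha)\ge1$. □

**Proof of Theorem 1.** Let $P$ be an arborescence polyhedron and $x\in P$. Take $\mathcal C$ from Theorem 3, and let $Q$ be the set of all $y\ge0$ for which the flow systems of $\mathcal C$ are solvable. Its description has size $\mathcal O(mL)$ by Theorem 3(b). Lemma 2.6 gives $P\subseteq Q$. Lemmas 2.6 and 3.1 give $x+\alpha(Q-x)\subseteq P$, where $1/\alpha=160J=\mathcal O(\log m\log\log m)$.

For a spanning tree polytope, choose a root, replace each edge by two opposite arcs, and delete the arcs that enter the root. Let $P$ now denote the arborescence polyhedron of this digraph, and let $Y$ be the affine space defined by $y(\delta(\{v\}))=1$ for $v\in V$. A point of $P\cap Y$ has coordinate sum $n$, as does every arborescence. By Lemma 2.2, $P\cap Y$ is therefore the convex hull of the arborescences. The linear map $\phi$ that adds the two copies of each edge takes this set onto the spanning tree polytope.

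Choose a preimage $x\in P\cap Y$ of the given point and construct $Q$ as above. Then

$$x+\alpha\big((Q\cap Y)-x\big)\ \subseteq\ P\cap Y\ \subseteq\ Q\cap Y,$$

and applying $\phi$ proves (2) for $\phi(Q\cap Y)$. □

**Proof of Theorem 2.** *Feasibility.* We show by induction that $x^k\ge0$ satisfies (1c). This is true for $x^0$ because no cut is empty.

Suppose it holds for $x^k$. Then $\tilde x\in P$: a cut either contains an arc with $\tilde x_e=1$, or satisfies $\tilde x_e\ge x^k_e$ on all its arcs. Moreover,

$$g_{\tilde x}(S)\le g_{x^k}(S)+m/K=g_{x^k}(S)+\beta/2 .$$

By Theorem 3(a), $\mathcal C$ therefore covers every set with $g_{x^k}(S)\le\beta/2=2\alpha$. By Lemma 2.6, the vector $y$ from Step 4 satisfies $y(\delta(S))\ge1-\zeta$ on all covered sets. Hence $\bar y:=y+\zeta\mathbf 1$ satisfies their inequalities exactly, and Lemma 3.1 shows that $x^{k+1}$ satisfies (1c).

*Convergence.* Consider the convex function

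$$\Phi(x):=\max\{c^Tx-c^*,\ \|Ax-b\|_1\}.$$

The matrix $A$ has at most $N$ rows and $|c^*|\le M^2$, so $\Phi(x^0)\le\Gamma$. By Lemma 2.6, problem (9) is a relaxation of (1). Thus

$$c^T\bar y\le c^*+\zeta+\zeta NM,\qquad \|A\bar y-b\|_1\le\zeta+\zeta N^2M,$$

which gives $\Phi(\bar y)\le\zeta\Gamma=\epsilon/2$. By convexity and induction,

$$\Phi(x^k)\le(1-\alpha)^k\,\Gamma+\epsilon/2 .$$

This is at most $\epsilon$ when Step 2 stops, which happens after $\mathcal O(J\log(NM/\epsilon))$ rounds.

*Complexity.* The size of (9) and the number of flows per round follow from Theorem 3. Problem (9) is feasible and has $\nu=N+\mathcal O(mL)$ variables. It has full row rank by Assumption 1 and Lemma 2.6. By (8a) and Assumption 2, its feasible points have $\ell_1$-norm at most $H=M(1+|\mathcal C|)\le M(1+60mL)$. So Lemma 2.7 applies with $\log(\nu H/\zeta)=\mathcal O(\log(NM/\epsilon))$. Its first part, multiplied by the number of rounds, gives (a).

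For (b), the capacities $K\tilde x_e$ are integers of size at most $K=80mJ$. A maximum flow with polynomially bounded integer capacities can be computed deterministically in time $m^{1+o(1)}$ [5]. The graph searches and the sampling cost at most $m^{1+o(1)}$ per flow as well. The selection thus takes expected time $m^{2+o(1)}$ per round. This is dominated by the bound of Lemma 2.7(b), and the powers of $\log N$ are absorbed by raising the exponent from $2.375$ to $2.38$. □

### 3.2 An Application and Discussion

Theorem 2 uses the LP solver only as a subroutine, so any faster solver for explicit LPs carries over to problem (1), down to the cost of the selection. It also yields combinatorial solutions when the feasible region is integral. We show this for a classical problem.

Let $D$ be a loopless, weakly connected digraph with arc set $F$. A *directed cut* is the set of arcs leaving a nonempty proper vertex set that no arc enters. A *dijoin* is an arc set that meets every directed cut. By the Lucchesi–Younger theorem [19], the convex hull of the dijoins consists of the vectors in $[0,1]^F$ that give weight at least $1$ to every directed cut.

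**Corollary 3.2** *Let $D$ have $m$ arcs with integer costs in $[0,C]$, where $C\ge1$. A randomized algorithm finds a minimum-cost dijoin with probability at least $1/2$, in an expected number of $\mathcal O(m^{2.38}\log^2(mC))$ arithmetic operations. The same holds for a minimum-cost feedback arc set of a simple planar digraph with $n$ vertices, with $n$ in place of $m$.*

**Proof.** Multiply the costs by $4m^2$ and add independent uniform integers from $\{1,\dots,2m\}$. Call the result $c'$. Every dijoin that is optimal for $c'$ is optimal for the original costs. By the isolation lemma [23], the optimal dijoin for $c'$ is unique with probability at least $1/2$. Assume that it is, and let $c^*$ be its cost.

Given $\xi\in[0,1]^F$, form a digraph $D'$ that contains each arc $a\in F$ with weight $1$ and its reverse with weight $\xi_a$. Consider a nonempty proper vertex set. If an arc of $D$ enters it, then its entering weight in $D'$ is at least $1$. Otherwise its entering weight is the $\xi$-weight of a directed cut. Hence $\xi$ lies in the dijoin polytope if and only if all these entering weights are at least $1$.

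Fix a vertex $r$. Let $G$ consist of $D'$ and a reversed copy of $D'$, glued together at $r$, with the arcs entering $r$ deleted. The first copy accounts for the sets that avoid $r$ and the second for those that contain $r$. So the condition above is exactly (1c) for $G$. As equations, set each arc variable of $G$ equal to $1$ or to its $\xi_a$, and add $\xi_a+\xi'_a=1$ with a slack $\xi'_a\geq 0$. Every equation has a variable of its own, so Assumptions 1 and 2 hold with $N=\mathcal O(m)$ and $M=\mathcal O(m^2C)$.

Apply Theorem 2 with objective $c'^T\xi$ and $\epsilon=1/(4+4\|c'\|_1)$. The resulting $\xi$ gives weight at least $1-\epsilon$ to every directed cut. Therefore $\bar\xi_a:=\min\{1,\xi_a+\epsilon\}$ defines a point of the dijoin polytope, and its cost is at most $c^*+1/4$. Every dijoin other than the optimal one costs at least $c^*+1$. So in any representation of $\bar\xi$ as a convex combination of dijoins, the optimal one has weight at least $3/4$. Rounding $\bar\xi$ to the nearest integer vector recovers it.

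Finally, the feedback arc sets of a connected planar digraph are the dijoins of its planar dual, whose loops may be deleted. A simple planar digraph has $\mathcal O(n)$ arcs, and its components can be treated separately. Repeating each computation $\mathcal O(\log n)$ times and keeping the cheapest feedback arc set found makes all components succeed together with probability at least $1/2$. This extra factor is absorbed in the exponent as in the proof of Theorem 2. □

The best earlier bound that we know for the planar problem is $\mathcal O(n^{2.5}\log(nC))$, from Gabow's scaling algorithm [13]. That algorithm is deterministic and combinatorial, and it remains faster for dijoins in dense graphs. Ours relies on fast matrix multiplication and is a theoretical bound.

## 4 Concluding Remarks

Selective addition treats an inequality as relevant when its residual at the current iterate is small. For rooted cuts, exponentially many inequalities can be relevant in this sense, yet they always fit into flow systems of nearly linear total size. As a result, the arborescence polyhedron and the spanning tree polytope can be handled by a short sequence of LPs that are larger than the graph only by a logarithmic factor.

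Several questions remain. Lemmas 2.3 and 2.4 hold with constant thresholds, and only the splitting step forces $\beta$ to decrease with $m$. We do not know whether a constant step length is possible with formulations of nearly linear size. The selection takes nearly quadratic time, and each relaxation is solved from scratch, which causes the second factor $\log(1/\epsilon)$. A warm start between rounds might remove that factor. Finally, our proofs use that (1c) holds for every nonempty set. They do not cover Steiner versions, in which only the sets that contain a terminal are constrained.

## References

[1] Aprile, M., Fiorini, S., Huynh, T., Joret, G., Wood, D.R.: Smaller extended formulations for spanning tree polytopes in minor-closed classes and beyond. arXiv:2106.11945 (2021)

[2] Awerbuch, B., Peleg, D.: Sparse partitions. In: Proc. 31st FOCS, pp. 503–513 (1990)

[3] Ben-Ameur, W., Neto, J.: Acceleration of cutting-plane and column generation algorithms: Applications to network design. Networks **49**(1), 3–17 (2007)

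[4] Benczúr, A.A., Goemans, M.X.: Deformable polygon representation and near-mincuts. Math. Oper. Res. **33**(3), 701–717 (2008)

[5] van den Brand, J., Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S., Sidford, A.: A deterministic almost-linear time algorithm for minimum-cost flow. In: Proc. 64th FOCS (2023)

[6] Cen, R., Li, J., Nanongkai, D., Panigrahi, D., Quanrud, K., Saranurak, T.: Minimum cuts in directed graphs via partial sparsification. In: Proc. 62nd FOCS (2021)

[7] Chekuri, C., Quanrud, K.: Approximating the Held–Karp bound for metric TSP in nearly-linear time. In: Proc. 58th FOCS (2017)

[8] Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM **68**(1) (2021)

[9] Edmonds, J.: Optimum branchings. J. Res. Nat. Bur. Standards **71B**, 233–240 (1967)

[10] Engau, A., Anjos, M.F.: A primal-dual interior-point algorithm for linear programming with selective addition of inequalities. Les Cahiers du GERAD G–2011–44 (2011)

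[11] Engau, A., Anjos, M.F.: Convergence and polynomiality of primal-dual interior-point algorithms for linear programming with selective addition of inequalities. Optimization **66**(12), 2063–2086 (2017)

[12] Fulkerson, D.R.: Packing rooted directed cuts in a weighted directed graph. Math. Programming **6**, 1–13 (1974)

[13] Gabow, H.N.: A framework for cost-scaling algorithms for submodular flow problems. In: Proc. 34th FOCS, pp. 449–458 (1993)

[14] Gabow, H.N.: Centroids, representations, and submodular flows. J. Algorithms **18**(3), 586–628 (1995)

[15] den Hertog, D., Roos, C., Terlaky, T.: A build-up variant of the logarithmic barrier method for LP. Oper. Res. Lett. **12**(3), 181–186 (1992)

[16] Jiang, H., Lee, Y.T., Song, Z., Wong, S.C.: An improved cutting plane method for convex optimization, convex-concave games, and its applications. In: Proc. 52nd STOC (2020)

[17] Karger, D.R.: Minimum cuts in near-linear time. J. ACM **47**(1), 46–76 (2000)

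[18] Koh, Z.K., Weinstein, O., Yingchareonthawornchai, S.: Approximating the Held–Karp bound for metric TSP in nearly linear work and polylogarithmic depth. arXiv:2411.14745 (2024)

[19] Lucchesi, C.L., Younger, D.H.: A minimax theorem for directed graphs. J. London Math. Soc. (2) **17**, 369–374 (1978)

[20] Martin, R.K.: Using separation algorithms to generate mixed integer model reformulations. Oper. Res. Lett. **10**(3), 119–128 (1991)

[21] Mitchell, J.E.: Polynomial interior point cutting plane methods. Optim. Methods Softw. **18**(5), 507–534 (2003)

[22] Mizuno, S., Todd, M.J., Ye, Y.: On adaptive-step primal-dual interior-point algorithms for linear programming. Math. Oper. Res. **18**(4), 964–981 (1993)

[23] Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica **7**(1), 105–113 (1987)

[24] Seymour, P.D.: Packing directed circuits fractionally. Combinatorica **15**(2), 281–288 (1995)

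[25] Ventura, P., Eisenbrand, F.: A compact linear program for testing optimality of perfect matchings. Oper. Res. Lett. **31**(6), 429–434 (2003)

[26] Walter, M., Weltge, S.: Extended formulations for radial cones. arXiv:1805.10325 (2018)

[27] Wong, R.T.: A dual ascent approach for Steiner tree problems on a directed graph. Math. Programming **28**, 271–287 (1984)
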